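\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cB}{\mathsf{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Minimax-optimal inference of multivariate phase graphical models\\ from a single recording without mixing}
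\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of coupled oscillators are usually observed through one recording, whose samples are dependent and may never leave a single metastable pattern. Perley and Coleman showed that the graph of a pairwise phase model can be recovered from independent samples, with a sample size that is exponential in the coupling strength and involves an unquantified curvature constant. This paper removes the independence assumption and determines the optimal sample size. Consider $p$ oscillators with degree at most $d$ and couplings between $\alpha$ and $\beta$, and let $w=\max\{1,\beta d\}$. From snapshots of stationary noisy Kuramoto dynamics taken at least $\tau$ apart, order $w^2(w+1/\tau)\alpha^{-2}\ln(p/\epsilon)$ samples recover the graph with probability $1-\epsilon$, whatever the mixing time. A matching lower bound holds when $d\ge4$ and $\alpha/\beta$ is below a constant. For general trigonometric couplings the sharp rate has $w^{r-1}$ in place of $w^2$, where $r-2$ is the interpolation degree of the set of coupling frequencies. The upper bound extends to Gibbs samplers and, after a burn-in polynomial in $p$, to an arbitrary initial state. A polynomial-time version of the estimator is optimal when $\alpha d\le\sqrt w$ and never loses more than a factor $w$.
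\end{abstract}

\section{Introduction}

Rhythmic activity in the cortex, the heart and the stomach is often summarized by one phase per recording site. A basic question about such data is which sites interact directly. Cadieu and Koepsell \cite{cadieu} addressed it with the density
\begin{equation}\label{eq:classical}
f(y)\propto\exp\Big(\sum_{(i,j)\in E}\kappa_{ij}\cos(y_j-y_i-\mu_{ij})\Big),
\end{equation}
which is the equilibrium law of noisy Kuramoto oscillators and whose edge set $E$ describes conditional dependence. Torus graphs enlarge this family with phase sums and are fitted to neural data by score matching \cite{klein,goffinet}. Perley and Coleman \cite{perley} obtained a recovery guarantee for \eqref{eq:classical} by adapting interaction screening \cite{vuffray}. For $p$ nodes, degree at most $d$ and $\alpha\le\kappa_{ij}\le\beta$, their Theorem 4.2 asks for a number of independent samples of order
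\begin{equation}\label{eq:previous}
\max\big\{\gamma^{-2},\ e^{2\beta d},\ d(\alpha\gamma)^{-2}\big\}\ln(p/\epsilon),
\end{equation}
where $\epsilon$ is the error probability and $\gamma$ is a curvature constant that is only shown to be positive. They note that their analysis treats successive time points as independent.

Strong coupling causes two difficulties for this result. The bound \eqref{eq:previous} becomes very large, and the oscillators can take exponentially long to produce an independent sample. We therefore look for a guarantee with two properties:
\begin{enumerate}
\item it has the correct dependence on $\alpha$, $\beta$, $d$, $p$ and $\epsilon$;
\item it applies to one recording at any sampling interval, with no assumption on mixing.
\end{enumerate}

The first property has been studied for other graphical models with independent samples. For Ising models, exponential dependence on $\beta d$ cannot be avoided \cite{santhanam}. For continuous variables, the interaction screening bounds of Shah, Shah and Wornell \cite{shah} are also exponential. Analyses of regularized and debiased score matching assume incoherence or eigenvalue conditions \cite{lin,yu}. Smedira et al.\ \cite{smedira} localize polynomial exponential families to small boxes and obtain bounds that are polynomial in the size of the parameters, but also polynomial in the dimension.

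Work related to the second property follows two lines. One line learns from the transitions of a process. It includes linear diffusions observed continuously or at short intervals \cite{bento}, and Glauber dynamics for which individual updates or spin flips are seen \cite{bresler,gaitonde,shen,tirukkonda}. These methods need a time resolution that a recording may not have. In the other line, which is the closest to ours, Jayakumar et al.\ \cite{jayakumar} learn discrete models from \emph{independent} draws from a metastable distribution. Gaitonde, Moitra and Mossel \cite{gaitonde} remark that it appears hard to pass from that setting to time-spaced samples of one trajectory.

In this work we obtain both properties. With $w=\max\{1,\beta d\}$, we show that
\begin{equation}\label{eq:rate}
n\asymp\frac{w^{r-1}}{\alpha^2}\Big(w+\frac1\tau\Big)\ln\frac p\epsilon
\end{equation}
is the minimax number of stationary snapshots when they are at least $\tau$ apart. Here $r=3$ for \eqref{eq:classical}. For general trigonometric couplings we identify $r$ exactly: it is $4$ when phase sums are allowed and $2M+1$ for couplings with $M$ harmonics. A recording that starts out of equilibrium affects the guarantee only through the entropy produced while it is being observed.

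Several ingredients come from earlier work. Perturbing a sample and predicting the perturbation is the idea of conditional noise-contrastive estimation \cite{ceylan}, and our final step is a one-step debiasing correction \cite{vandegeer,yu}. Bounding time averages of locally centered functions by a Dirichlet form goes back to \cite{kipnis,guo}. The pathwise entropy production is that of stochastic thermodynamics \cite{seifert}, and the fact that slowly mixing chains soon become locally stationary is developed in \cite{liu}. The lower bound uses near-cliques as in \cite{santhanam}, and the information in a continuous path as in \cite{bentolower}.

Section~\ref{sec:model} defines the model and expresses each coupling through a small table of conditional probabilities. Section~\ref{sec:dynamics} describes the dependent samples that we allow. Section~\ref{sec:inference} builds the estimators and the hard instances, and ends with the main theorems. Section~\ref{sec:discussion} discusses limitations.

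\section{Statistical Modeling of Coupled Phases}\label{sec:model}

\subsection{Preliminaries}

Phases take values in $\reals/2\pi\mathbb Z$, and for a phase $x$ we write $|x|$ for its distance to $0$. Relative entropy is denoted by $D(\cdot\|\cdot)$. Throughout, $1\le d\le p-1$, $0<\alpha\le\beta$, $0<\epsilon\le1/4$, and
\[
w=\max\{1,\beta d\},\qquad L=\ln(p/\epsilon)>2 .
\]

\begin{definition}[Frequency Set and Its Index]
A frequency set is a finite set $S\subset(\mathbb Z\setminus\{0\})^2$ that contains $(-1,1)$ and is closed under negation and under exchange of the two coordinates. Its interpolation degree is the least $k$ such that every function on $S$ is the restriction of a polynomial of total degree at most $k$. Its index $r$ is the interpolation degree plus two.
\end{definition}

Since $|S|\ge2$, we always have $r\ge3$. The letters $c$ and $C$ denote positive constants that depend only on $S$ and may change between occurrences. For the model \eqref{eq:classical} they are absolute constants.

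\subsection{A Pairwise Family with General Coupling Functions}

Let $\phi(x_1,x_2)\in\reals^{|S|}$ list $\cos(a_1x_1+a_2x_2)$ and $\sin(a_1x_1+a_2x_2)$ for one $a$ from each pair $\pm a\in S$. We study the distribution $P$ with density
\begin{equation}\label{eq:model}
f(y)\propto e^{H(y)},\qquad H=H_{\theta^*},\qquad H_\theta(y)=\sum_{i<j}\ip{\theta_{ij}}{\phi(y_i,y_j)}.
\end{equation}
The coupling strengths are $\kappa_{ij}=\|\theta^*_{ij}\|_2$, and $E=\{(i,j):\kappa_{ij}>0\}$. The class $\cM$ consists of all such models with maximum degree at most $d$ and $\alpha\le\kappa_{ij}\le\beta$ on $E$. Three cases are of particular interest.
\begin{enumerate}
\item $S=\{\pm(-1,1)\}$ gives exactly \eqref{eq:classical}, and $r=3$.
\item $S=\{(\pm1,\pm1)\}$ gives the torus graphs of \cite{klein} without node terms. The corners of a square need degree two, so $r=4$.
\item $S=\{\pm(-k,k):1\le k\le M\}$ gives the couplings with $M$ harmonics of Daido \cite{daido}. These $2M$ collinear points need degree $2M-1$, so $r=2M+1$.
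\end{enumerate}
Every model in $\cM$ satisfies
\begin{equation}\label{eq:smooth}
|H|\le Cpw,\qquad|\partial_iH|\le Cw,\qquad\|\nabla^2H\|_{\rm op}\le Cw,
\end{equation}
where the last bound follows by summing the absolute entries in a row of the Hessian. Norms and inner products of functions are those of $L^2(P)$ unless stated otherwise.

\subsection{Reading a Coupling from Shifted Samples}\label{sec:shift}

Fix a pair $u<v$ and a step $h>0$. Let $\cB$ be the set of vectors $b\in\mathbb Z^p$ with $b_u,b_v\in\{0,\dots,r\}$ and all other entries zero, and let $N=|\cB|=(r+1)^2$. Draw $Y\sim P$ and an independent uniform $B\in\cB$, and put $Z=Y-hB$. The pair $(Z,B)$ has density $f(z+hb)/N$. Hence the law of $B$ given $Z=z$ is $q_*=q_{\theta^*}$, where
\[
q_\theta(b|z)=\frac{\exp H_\theta(z+hb)}{\sum_{b'\in\cB}\exp H_\theta(z+hb')}.
\]
This table involves no partition function. The next lemma shows that it determines $\theta_{uv}$ at every single $z$, which is why we will need no eigenvalue condition.

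\begin{lemma}\label{lem:readout}
There is $h_0\in(0,1]$, depending only on $S$, such that for $h\le h_0$ there are explicit vectors $\lambda_b(z)\in\reals^{|S|}$ with $\norm{\lambda_b(z)}_2\le C$, $\sum_b\lambda_b(z)=0$, and
\begin{equation}\label{eq:readout}
h^r\theta_{uv}=\sum_{b\in\cB}\lambda_b(z)\ln q_\theta(b|z)\qquad\text{for all $\theta$ and $z$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_u\psi(z)=(\psi(z+he_u)-\psi(z))/(\ii h)$, and define $\Delta_v$ likewise. Take $j,l\ge1$ with $j+l\le r$. The operator $\Delta_u^j\Delta_v^l$ annihilates constants and every term of $H_\theta$ other than that of the pair $(u,v)$. It multiplies $e^{\ii(a_1z_u+a_2z_v)}$ by
\[
\mathsf M_h\big(a,(j,l)\big)=\Big(\frac{e^{\ii a_1h}-1}{\ii h}\Big)^j\Big(\frac{e^{\ii a_2h}-1}{\ii h}\Big)^l .
\]
As $h\to0$ this tends to $a_1a_2\cdot a_1^{j-1}a_2^{l-1}$. The limiting matrix has full row rank, by the definition of $r$ and because $a_1a_2\neq0$. Thus the right inverse $\mathsf M_h^*(\mathsf M_h\mathsf M_h^*)^{-1}$ exists and is bounded for $h\le h_0$.

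Its column $a$ gives a combination of the operators $\Delta_u^j\Delta_v^l$ that maps $H_\theta$ to $e^{\ii(a_1z_u+a_2z_v)}$ times the Fourier coefficient of $\ip{\theta_{uv}}{\phi}$ at $a$. Divide by the exponential and take real and imaginary parts. This writes $h^r\theta_{uv}$ as $\sum_b\lambda_b(z)H_\theta(z+hb)$, with bounded weights because $j+l\le r$. The weights sum to zero because constants are annihilated. We may therefore replace $H_\theta(z+hb)$ by $\ln q_\theta(b|z)$.
\end{proof}

From now on $h=h_0/\sqrt w$, so that $h^2\nabla^2H$ is bounded.

\section{Dependent Samples without Mixing}\label{sec:dynamics}

\subsection{A Local Condition on the Sampling Process}

Let $Y^{(0)},\dots,Y^{(n)}$ be a Markov chain whose kernels $K_1,\dots,K_n$ preserve $P$, and suppose that $Y^{(k)}$ has a density $g_k$ with respect to $P$. We observe $Y^{(1)},\dots,Y^{(n)}$. Our estimators use neither the kernels nor the order of the samples.

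\begin{definition}[Local Variance]
For a pair $u<v$ and $\psi\in L^2(P)$, let $\cV_{uv}(\psi)=\E\Var(\psi(Y)\mid Z)$, with $(Y,Z)$ as in Section~\ref{sec:shift}.
\end{definition}

Note that $\sqrt{\cV_{uv}}$ is a seminorm and that $\cV_{uv}(\psi)\le\Var_P(\psi)\le\norm\psi^2$.

\begin{condition}\label{cond}
There is $\rho\in(0,1]$ such that, for every $k$, every pair $u<v$ and every $\psi\in L^2(P)$,
\[
\rho\,\cV_{uv}(\psi)\le\norm\psi^2-\norm{K_k\psi}^2 .
\]
\end{condition}

A spectral gap assumption would have $\Var_P(\psi)$ on the left. Condition~\ref{cond} concerns only displacements of two phases by $O(w^{-1/2})$. Independent samples satisfy it with $\rho=1$.

\begin{definition}[Entropy Production]
The entropy production of the recording is $\Sigma=\ln g_0(Y^{(0)})-\ln g_n(Y^{(n)})$.
\end{definition}

A stationary chain has $\Sigma=0$.

\subsection{Kuramoto Dynamics and Gibbs Sampling}

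By Kuramoto dynamics we mean the diffusion
\begin{equation}\label{eq:sde}
dY(t)=\nabla H(Y(t))\,dt+\sqrt2\,dW(t).
\end{equation}
For \eqref{eq:classical}, the drift of oscillator $i$ is $\sum_j\kappa_{ij}\sin(Y_j-Y_i-\mu_{ij})$, with $\mu_{ji}=-\mu_{ij}$. The semigroup of \eqref{eq:sde} is $e^{-tA}$, where $A$ is self-adjoint on $L^2(P)$ and $\ip\psi{A\psi}=\norm{\nabla\psi}^2$. We take $Y^{(k)}=Y(t_k)$ at deterministic times. An infinite gap between two times stands for an independent draw from $P$.

\begin{lemma}\label{lem:kuramoto}
If all gaps lie in $[\tau,\infty]$, then Condition~\ref{cond} holds with $\rho=c\min\{1,w\tau\}$.
\end{lemma}

\begin{proof}
Write $f_b=f(z+hb)$ and $\psi_b=\psi(z+hb)$. By \eqref{eq:smooth}, we have $f\ge c\min\{f_b,f_{b'}\}$ on the segment from $z+hb$ to $z+hb'$. For smooth $\psi$ this gives
\[
\cV_{uv}(\psi)=\frac1{2N}\sum_{b,b'}\int\frac{f_bf_{b'}}{\sum_{b''}f_{b''}}(\psi_b-\psi_{b'})^2dz
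\le\frac1{2N}\sum_{b,b'}\int\min\{f_b,f_{b'}\}(\psi_b-\psi_{b'})^2dz\le Ch^2\ip\psi{A\psi},
\]
where the last step follows by integrating $\nabla\psi$ along the segment and using Cauchy--Schwarz. For general $\psi$ and finite $\tau$, put $\tilde\psi=e^{-\tau A}\psi$. Then
\begin{align}
\cV_{uv}(\psi)&\le2\|\psi-\tilde\psi\|^2+\frac Cw\ip{\tilde\psi}{A\tilde\psi}\nonumber\\
&\le\frac C{\min\{1,w\tau\}}\Big(\|\psi-\tilde\psi\|^2+2\tau\ip{\tilde\psi}{A\tilde\psi}\Big)
\le\frac C{\min\{1,w\tau\}}\Big(\norm\psi^2-\|\tilde\psi\|^2\Big),\label{eq:spectral}
\end{align}
where the last step follows from the spectral theorem and $(1-e^{-x})^2+2xe^{-2x}\le1-e^{-2x}$, which is equivalent to $1+x\le e^x$. A longer gap only decreases $\norm{K_k\psi}$.
\end{proof}

No comparable bound holds for the spectral gap. On a triangle with $\kappa_{ij}=\beta$ and $\mu_{ij}=\pi$, the maxima of $H$ are two waves that travel in opposite directions. Clip $\sin(y_2-y_1)+\sin(y_3-y_2)+\sin(y_1-y_3)$ to $[-1,1]$. The resulting function has mean zero and equals $\pm1$ near the two waves, so it shows that the gap is at most $Ce^{-c\beta}$.

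The next lemma covers the Gibbs sampler, which is used to generate data in \cite{perley}.

\begin{lemma}\label{lem:gibbs}
Condition~\ref{cond} holds with $\rho=c$ for the random-scan Gibbs sampler with at least $p$ updates between samples. It holds with $\rho=c/d$ for the systematic-scan sampler with one or more full sweeps between samples.
\end{lemma}

\begin{proof}
Let $\Pi_j$ be conditional expectation given all phases except the $j$th. By \eqref{eq:smooth}, $\ln q_*(b|z)$ is within $C$ of a function of $b_u$ plus a function of $b_v$. Thus $q_*(\cdot|z)$ is within a constant factor of a product measure. Apply the Efron--Stein inequality under that measure, and note that $(\Pi_u\psi)(z+hb)$ does not depend on $b_u$. This gives
\begin{equation}\label{eq:tensor}
\cV_{uv}(\psi)\le C\big(\norm{(I-\Pi_u)\psi}^2+\norm{(I-\Pi_v)\psi}^2\big).
\end{equation}
For random scan, put $A'=\sum_j(I-\Pi_j)$. Then $\cV_{uv}(\psi)\le C\ip\psi{A'\psi}$ and $\norm{K_k\psi}\le\norm{(I-A'/p)^p\psi}\le\|e^{-A'}\psi\|$, so the argument of \eqref{eq:spectral} applies with $\tilde\psi=e^{-A'}\psi$.

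For systematic scan we adapt the proof of the detectability lemma in \cite{anshu}. After relabeling, one sweep maps $\psi_0=\psi$ to $\psi_p$, where $\psi_j=\Pi_j\psi_{j-1}$. The numbers $\delta_j=\norm{\psi_j-\psi_{j-1}}$ satisfy $\sum_j\delta_j^2=\norm\psi^2-\norm{\psi_p}^2$. Let $x_j=\norm{(I-\Pi_u)\psi_j}$, so that $x_u=0$. We always have $x_{j-1}\le x_j+\delta_j$. If $j$ is not a neighbor of $u$, then $\Pi_j$ and $\Pi_u$ commute and $x_{j-1}^2\le x_j^2+\delta_j^2$. Backward induction from $j=u$ yields
\[
x_0\le\Big(\sum_{j\not\sim u}\delta_j^2\Big)^{1/2}+\sum_{j\sim u}\delta_j\le\Big((d+1)\sum_j\delta_j^2\Big)^{1/2}.
\]
The same holds for $v$, and \eqref{eq:tensor} completes the proof.
\end{proof}

\subsection{Recordings that Start out of Equilibrium}

\begin{lemma}\label{lem:burnin}
Start \eqref{eq:sde} from any state at time $0$. If $t_0\ge2/w$ and $T=t_n-t_0<\infty$, then
\[
\Sigma\le Cpw\quad\text{almost surely},\qquad\Prob(\Sigma>2)\le C(pw)^{3/2}\,T/t_0 .
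\]
\end{lemma}

\begin{proof}
By Girsanov's theorem and It\^o's formula, the path up to time $1/w$ has density
\[
\exp\Big(\tfrac12H(Y(1/w))-\tfrac12H(Y(0))-\int_0^{1/w}\big(\tfrac12\operatorname{tr}\nabla^2H+\tfrac14\norm{\nabla H}_2^2\big)(Y(t))\,dt\Big)
\]
relative to the path without drift. By \eqref{eq:smooth} the exponent is at most $Cpw$ in absolute value. The driftless transition density at time $1/w$ and the density $f$ also lie between $e^{-Cpw}$ and $e^{Cpw}$. Hence the density $g(t)$ of $Y(t)$ with respect to $P$ satisfies $|\ln g(t)|\le\Lambda$ at $t=1/w$, where $\Lambda=Cpw\ge1$. The bound persists for later $t$, because $g(t)=e^{-(t-1/w)A}g(1/w)$. This proves the first claim.

For the second claim, note that $\E e^{-\Sigma}\le\int K_1\cdots K_ng_n\,dP=1$. The function $x-1+e^{-x}$ is nonnegative and exceeds $1$ for $x>2$. Therefore
\begin{equation}\label{eq:markov}
\Prob(\Sigma>2)\le\E\Sigma=\int g(t_0)\ln g(t_0)\,dP-\int g(t_n)\ln g(t_n)\,dP .
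\end{equation}
We use the following theorem of Liskevich and Perelmuter \cite{liskevich}: for $1<\ell<\infty$, a symmetric Markov semigroup extends to an analytic family of contractions of $L^\ell$ on the sector $|\arg t|<\arccos|1-2/\ell|$. Take $\ell=1+1/\Lambda$. Then $\norm{g(1/w)}_{L^\ell}\le e$, and the sine of the sector angle is $2\sqrt{\ell-1}/\ell\ge\Lambda^{-1/2}$. Cauchy's estimate gives $\norm{\partial_tg(t)}_{L^1}\le2e\sqrt\Lambda/t$ for $t\ge2/w$. Thus the derivative of $\int g\ln g\,dP$, which equals $\int(\partial_tg)\ln g\,dP$, is at most $2e\Lambda^{3/2}/t$ in absolute value. Integrating over $[t_0,t_n]$ bounds \eqref{eq:markov}.
\end{proof}

\section{Inference of the Graph from One Recording}\label{sec:inference}

We assume Condition~\ref{cond} and put
\[
\eta=\sqrt{L/(\rho n)} .
\]
Each pair $u<v$ is treated separately. Since $q_\theta$ involves only the couplings that meet $\{u,v\}$, we now let $\theta$ denote the vector of these couplings. It has at most $2|S|p$ entries. The true vector $\theta^*$ has at most $s=2|S|d$ nonzero entries, and $\norm{\theta^*}_1\le R_0=2|S|w$. We have $H_\theta(z+hb)-H_\theta(z)=\ip\theta{x_b(z)}$ with $\norm{x_b(z)}_\infty\le Ch$, and $q_\theta$ is the softmax of these numbers. In particular,
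\begin{equation}\label{eq:lipschitz}
\delta_\theta(z):=\norm{q_\theta(\cdot|z)-q_*(\cdot|z)}_2\le Ch\norm{\theta-\theta^*}_1 .
\end{equation}
Empirical averages run over all samples and all shifts:
\[
\En F=\frac1{nN}\sum_{k=1}^n\sum_{b\in\cB}F(Y^{(k)}-hb,b),\qquad\cR(\theta)=\En\delta_\theta^2 .
\]
The estimator first finds a pilot $\theta$ with small $\cR(\theta)$. It then linearizes \eqref{eq:readout} around the pilot and returns
\begin{equation}\label{eq:onestep}
\theta_{uv}^+=\theta_{uv}+\frac{\En G_\theta}{h^r\,\En m_\theta^2},\qquad m_\theta(z)=\min_bq_\theta(b|z),\qquad G_\theta(z,b)=\frac{m_\theta(z)^2\,\lambda_b(z)}{q_\theta(b|z)} .
\end{equation}
We write $m_*$ and $G_*$ when $\theta=\theta^*$.

\subsection{Controlling Empirical Averages}

A recording that stays in one metastable pattern does not reproduce most expectations under $P$. It does reproduce those of the following functions.

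\begin{definition}[Centered Function]
A function $F(z,b)$ is centered if $\sum_bq_*(b|z)F(z,b)=0$ for every $z$.
\end{definition}

\begin{lemma}\label{lem:mgf}
If $F$ is centered and $|F|\le1$, then
\[
\E\exp\Big(\frac{\rho n}4\,\En[F-F^2]-\frac\Sigma2\Big)\le1 .
\]
\end{lemma}

\begin{proof}
Let $V(y)=\frac\rho{2N}\sum_b(F-F^2)(y-hb,b)$. Take $\psi\in L^2(P)$, and let $X=\psi(Y)-\E[\psi(Y)|Z]$. Writing $F=F(Z,B)$ and $\psi=\psi(Y)$ inside expectations, we have
\begin{align}
\int V\psi^2dP=\frac\rho2\,\E\big[(F-F^2)\psi^2\big]&=\frac\rho2\,\E\big[2F\psi X-FX^2-F^2\psi^2\big]\label{eq:mgf:a}\\
&\le\frac\rho2\,\E\big[(1-F)X^2\big]\le\rho\,\cV_{uv}(\psi),\label{eq:mgf:b}
\end{align}
where \eqref{eq:mgf:a} holds because $\psi-X$ is a function of $Z$, so that $\E[F(\psi-X)^2]=0$, and \eqref{eq:mgf:b} uses $2F\psi X\le F^2\psi^2+X^2$. Condition~\ref{cond} now gives
\[
\norm{K_k\psi}^2\le\int(1-V)\psi^2dP\le\int e^{-V}\psi^2dP .
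\]
Thus $\mathcal K_k\psi=K_k(e^{V/2}\psi)$ defines a contraction of $L^2(P)$. Since $\frac12\sum_{k=1}^nV(Y^{(k)})=\frac{\rho n}4\En[F-F^2]$, the Markov property shows that the expectation in the lemma equals $\ip{\sqrt{g_0}}{\mathcal K_1\cdots\mathcal K_n\sqrt{g_n}}$. Both square roots have norm one.
\end{proof}

For $\xi\ge\eta^2$, we say that a statement \emph{holds at level $\xi$} if
\[
\Prob(\text{the statement fails and }\Sigma\le L)\le e^{-5\rho n\xi}.
\]
Because $\rho n\xi\ge L>2$, a bounded number of statements that hold at a large enough level $C\xi$ hold jointly at level $\xi$. We use this without further comment.

\begin{corollary}\label{cor:conc}
Let $\mathcal F$ be a deterministic finite family of centered functions bounded by $1$.
\begin{enumerate}
\item[(a)] If $\xi\ge\eta^2$ and $\ln|\mathcal F|\le\rho n\xi$, then at level $\xi$ every $F\in\mathcal F$ satisfies $|\En F|\le\En F^2+30\xi$.
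\item[(b)] If $\eta\le\xi\le1$ and $|\mathcal F|\le2|S|p$, then at level $\xi^2$ every $F\in\mathcal F$ satisfies $|\En F|\le C\xi$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Markov's inequality and Lemma~\ref{lem:mgf} to each $\pm F$. The total probability is at most $2|\mathcal F|\exp(L/2-7.5\rho n\xi)\le2e^{-6\rho n\xi}$. For (b), apply (a) to the functions $\xi F$ at level $C\xi^2$.
\end{proof}

\subsection{Controlling the Error of the Corrected Estimate}

We first bound the denominator in \eqref{eq:onestep} at the true parameter.

\begin{lemma}\label{lem:weight}
If $\eta\le\xi\le c$, then $\En m_*^2\ge c$ at level $\xi^2$.
\end{lemma}

\begin{proof}
Let $\gamma_0=1/(4N^2)$. The indicator of $\{q_*(b|z)\le\gamma_0\}$ has mean at most $N\gamma_0$ under $q_*(\cdot|z)$. Centering it and applying Corollary~\ref{cor:conc}(b), we find that its empirical average is at most $N\gamma_0+C\xi\le1/(2N)$. Hence at least half of the samples $y$ satisfy $q_*(b|y-hb)>\gamma_0$ for every $b$.

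For such a sample, $H(y+\zeta)\le H(y)+\ln(1/\gamma_0)$ for all $\zeta$ in the symmetric set $h(\cB-\cB)$. By \eqref{eq:smooth} we also have $H(y+\zeta)+H(y-\zeta)\ge2H(y)-C$. Together these give $|H(y+\zeta)-H(y)|\le C$, and so $m_*(y-hb)\ge c$ for every $b$.
\end{proof}

The next result shows that the error of the pilot enters only through its square, $\cR(\theta)$. The bound is uniform over a finite set of pilots, so the recording does not have to be split.

\begin{proposition}\label{prop:onestep}
Fix $C_0\ge1$, and let the constants in this statement depend on $C_0$ as well. Suppose that $\eta\le\xi\le c$, and let $\Theta$ be a deterministic finite subset of $\{\norm\theta_1\le3R_0\}$ with $\ln|\Theta|\le C_0\rho n\xi$. At level $\xi^2$, every $\theta\in\Theta$ with $\cR(\theta)\le C_0\xi$ satisfies
\[
\|\theta_{uv}^+-\theta^*_{uv}\|_2\le Cw^{r/2}\xi .
\]
\end{proposition}

\begin{proof}
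The function $G_*$ is centered because $\sum_b\lambda_b=0$. Define
\[
F_\theta=G_\theta-G_*-\sum_bq_*(b|z)(G_\theta-G_*)(z,b),\qquad
e_\theta=\sum_bq_*(b|z)G_\theta(z,b)+h^rm_\theta^2(\theta_{uv}-\theta^*_{uv}).
\]
Then \eqref{eq:onestep} can be rewritten as
\begin{equation}\label{eq:split}
h^r(\En m_\theta^2)(\theta^+_{uv}-\theta^*_{uv})=\En G_*+\En F_\theta+\En e_\theta .
\end{equation}
The first term has norm at most $C\xi$, by Corollary~\ref{cor:conc}(b) applied to the rescaled coordinates of $G_*$.

For the second term, note that $(m,x)\mapsto m^2/x$ is Lipschitz on the convex set $\{0<m\le x\}$ and that $|m_\theta-m_*|\le\delta_\theta$. Hence $\norm{F_\theta}_2\le C\delta_\theta\le C$. Since $F_\theta$ is centered, Corollary~\ref{cor:conc}(a) gives $\norm{\En F_\theta}_2\le C\cR(\theta)+C\xi$ for all $\theta\in\Theta$.

For the third term, Lemma~\ref{lem:readout} gives
\[
e_\theta=m_\theta^2\sum_b\lambda_b\Big(\frac{q_*(b|z)}{q_\theta(b|z)}-1-\ln\frac{q_*(b|z)}{q_\theta(b|z)}\Big).
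\]
If $\delta_\theta\le m_\theta/2$, each bracket lies in $[0,\delta_\theta^2/m_\theta^2]$. If $\delta_\theta>m_\theta/2$, the definition of $e_\theta$ and $\sum_b\lambda_b=0$ give $\norm{e_\theta}_2\le Cm_\theta\delta_\theta+4h^rR_0m_\theta^2$, where $h^rR_0\le C$. In both cases $\norm{e_\theta}_2\le C\delta_\theta^2$, so $\norm{\En e_\theta}_2\le C\cR(\theta)$.

Finally, $(\En m_\theta^2)^{1/2}\ge(\En m_*^2)^{1/2}-\cR(\theta)^{1/2}\ge c$, by Lemma~\ref{lem:weight} and the smallness of $\xi$. The claim follows from \eqref{eq:split}.
\end{proof}

\subsection{Two Pilot Estimates}

Let $\Theta_0$ be the set of vectors with at most $s$ nonzero entries, all in $(\eta/s)\mathbb Z$, and with $\ell_1$ norm at most $2R_0$. In this subsection we assume $d\sqrt w\,\eta\le1$. Then $w\le(d\eta)^{-2}$ and $1/\eta\le p/(d\eta)$, so
\begin{equation}\label{eq:count}
\ln|\Theta_0|\le Cd\ln\frac{pw}\eta\le Cd\Big(\ln p+\ln\frac1{d\eta}\Big)\le\frac{CL}\eta=C\rho n\eta .
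\end{equation}
The \emph{sparse pilot} minimizes $Q(\theta)=\En\norm{\mathbf 1_b-q_\theta(\cdot|z)}_2^2$ over $\Theta_0$, where $\mathbf 1_b\in\reals^{\cB}$ is the indicator vector of $b$.

\begin{lemma}\label{lem:sparse}
At level $\eta^2$, the sparse pilot satisfies $\cR(\theta)\le C\eta$.
\end{lemma}

\begin{proof}
We have $Q(\theta)-Q(\theta^*)=\cR(\theta)-2\En X_\theta$, where $X_\theta=\ip{\mathbf 1_b-q_*}{q_\theta-q_*}$ is centered and $X_\theta^2\le2\delta_\theta^2\le4$. By \eqref{eq:count} and Corollary~\ref{cor:conc}(a) applied to $X_\theta/8$, we have $|\En X_\theta|\le\cR(\theta)/4+C\eta$ on $\Theta_0$. Therefore
\[
\tfrac12\cR(\theta)-C\eta\le Q(\theta)-Q(\theta^*)\le\tfrac32\cR(\theta)+C\eta\qquad\text{for all }\theta\in\Theta_0 .
\]
Rounding $\theta^*$ toward zero gives $\theta^\circ\in\Theta_0$ with $\norm{\theta^\circ-\theta^*}_1\le\eta$, so $\cR(\theta^\circ)\le C\eta^2$ by \eqref{eq:lipschitz}. Comparing the minimizer with $\theta^\circ$ proves the claim.
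\end{proof}

The second pilot avoids the search over supports. Given a center $\bar\theta\in\Theta_0$ and a radius $R\in[\sqrt w,R_0]$, put $\xi_R=R\eta/\sqrt w$. Starting from $\bar\theta$, run $k_R=\lceil\xi_R/\eta^2\rceil$ Frank--Wolfe steps on the convex function $\cL(\theta)=-\En\ln q_\theta(b|z)$ over the ball $\|\theta-\bar\theta\|_1\le R$. Step $k=0,1,\dots$ moves a fraction $2/(k+2)$ of the way to a vertex of the ball that minimizes the linearization of $\cL$. We call the output the \emph{convex pilot}.

The output is determined by $\bar\theta$ and a list of $k_R$ vertices. Counting these as in Maurey's empirical method, we see that it lies in a deterministic set $\Theta_R\subset\{\norm\theta_1\le3R_0\}$ with
\begin{equation}\label{eq:countFW}
\ln|\Theta_R|\le\ln|\Theta_0|+k_R\ln(Cp)\le C\rho n\xi_R .
\end{equation}

\begin{lemma}\label{lem:convex}
At level $\eta^2$, for all $\bar\theta$ and $R$ with $\|\theta^*-\bar\theta\|_1\le R$, the convex pilot satisfies $\cR(\theta)\le C\xi_R$.
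\end{lemma}

\begin{proof}
After $k\ge1$ steps, the Frank--Wolfe value exceeds the minimum by at most $2C_{\cL}/(k+2)$, where $C_{\cL}$ is any bound on $(\theta'-\theta'')^\top\nabla^2\cL(\theta)(\theta'-\theta'')$ for $\theta,\theta',\theta''$ in the ball \cite[Theorem 1]{jaggi}. The Hessian is an average of covariance matrices of the vectors $x_b(z)$, so we may take $C_{\cL}=Ch^2R^2$. Hence $\cL(\theta)-\cL(\theta^*)\le C\xi_R$.

Each coordinate of $\nabla\cL(\theta^*)$ is the empirical average of a centered function bounded by $Ch$. Corollary~\ref{cor:conc}(b) gives $\norm{\nabla\cL(\theta^*)}_\infty\le Ch\eta$. By Pinsker's inequality,
\[
\tfrac12\cR(\theta)\le\En D\big(q_*(\cdot|z)\,\|\,q_\theta(\cdot|z)\big)=\cL(\theta)-\cL(\theta^*)-\ip{\nabla\cL(\theta^*)}{\theta-\theta^*}\le C\xi_R+Ch\eta R\le C\xi_R .\qedhere
\]
\end{proof}

\subsection{Models that Are Hard to Distinguish}

For the lower bound we place a weak edge inside a tightly synchronized group, and hide it by adjusting three other edges. Assume $d\ge4$, and define the symmetric function
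\[
U(x,x')=\tfrac12\sum_{a\in S}\big(1-\cos(a_1x+a_2x')\big).
\]
Let $\Gamma$ be the group of phases $\omega$ with $(a_1+a_2)\omega=0$ for all $a\in S$. It is either finite or the whole circle. We have
\begin{equation}\label{eq:U}
cU(x,x')\le|x-x'|^2+\dist(x,\Gamma)^2\le CU(x,x').
\end{equation}
Indeed, $\sqrt U$ is comparable to $\sum_a|a_1x+a_2x'|$. This sum is Lipschitz and vanishes at $(\omega,\omega)$ for $\omega\in\Gamma$, which gives the first inequality. It dominates $|x-x'|$, and hence a constant times $\sum_a|(a_1+a_2)x|$. The latter is at least $c\dist(x,\Gamma)$ by B\'ezout's identity.

A \emph{block} is a complete graph on $d+1$ nodes with a maximal matching removed. The null model $P_0$ consists of $\lfloor p/(d+1)\rfloor$ disjoint blocks and isolated remaining nodes. Each of its edges contributes $-\beta'U(y_i,y_j)$ to $H$, up to an additive constant, where $\beta'=\beta/\sqrt{2|S|}$. Thus each edge has strength $\beta/2$.

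\begin{lemma}\label{lem:sync}
For four nodes of one block, let $\sigma(y)=\min_{\omega\in\Gamma}\max_i|y_i-\omega|$, the maximum being over those nodes. There is $c_1>0$, depending only on $S$, such that $\E_{P_0}e^{c_1w\sigma^2}\le C$.
\end{lemma}

\begin{proof}
The claim is trivial if $w=1$, so let $w=\beta d$. Within the block, put $\cE_i=\beta'\sum_{j\sim i}U(y_i,y_j)$, let $\bar\cE$ be the average of the $\cE_i$, and let $\cE=\frac12\sum_i\cE_i$. The block has density proportional to $e^{-\cE}$. By \eqref{eq:U}, $U(x,x')\le C(U(x,x'')+U(x',x''))$. Any two nodes have at least $d-3\ge d/4$ common neighbors, and summing over these gives
\begin{equation}\label{eq:pair}
wU(y_i,y_j)\le C(\cE_i+\cE_j)\qquad\text{for all $i,j$ in the block.}
\end{equation}
Let $i_0=i_0(y)$ be a node with $\cE_{i_0}\le\bar\cE$.

We first control $\bar\cE$. Let $\Gamma_0$ be a maximal $w^{-1/2}$-separated subset of $\Gamma$. The open cubes of side $w^{-1/2}$ centered at $(\omega,\dots,\omega)$, $\omega\in\Gamma_0$, are disjoint, and $\cE\le Cd$ on them. Conversely, by \eqref{eq:U} and \eqref{eq:pair}, the point $\omega\in\Gamma_0$ nearest to $y_{i_0}$ satisfies $w\sum_j|y_j-\omega|^2\le C(\cE+d)$. Consequently
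\[
\int e^{-\cE}dy\ge|\Gamma_0|\,w^{-(d+1)/2}e^{-Cd},\qquad\int e^{-\cE/2}dy\le|\Gamma_0|\,w^{-(d+1)/2}e^{Cd}.
\]
Thus $\E_{P_0}e^{\cE/2}\le e^{Cd}$. Since $\bar\cE=2\cE/(d+1)$, Jensen's inequality gives $\E_{P_0}e^{\bar\cE/4}\le C$.

We next control a single $\cE_i$. Fix the other phases and view $\cE_i$ as a function of $x=y_i$, with minimum $\cE_i^{\min}$ attained at $x_0$. By \eqref{eq:U},
\[
cw|x-x_0|^2\le\tfrac12\big(\cE_i(x)+\cE_i(x_0)\big)\le\cE_i(x)\le C\big(\cE_i^{\min}+w|x-x_0|^2\big).
\]
The conditional expectation of $e^{\cE_i/2}$ is $\int e^{-\cE_i/2}dx/\int e^{-\cE_i}dx$, which is therefore at most $C\exp(C\cE_i^{\min})$. Substituting $x=y_{i_0}$ and using \eqref{eq:pair} shows that $\cE_i^{\min}\le C\bar\cE$. Conditional Jensen now gives $\E_{P_0}e^{c\cE_i}\le C\,\E_{P_0}e^{\bar\cE/4}\le C$.

Finally, \eqref{eq:U} and \eqref{eq:pair} bound $w\sigma^2$ by $C$ times the sum of $\cE_i$ over the four nodes. H\"older's inequality completes the proof.
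\end{proof}

\begin{lemma}\label{lem:alternative}
Suppose $\alpha\le c\beta$, and let $(u,v)$ be one of the removed edges. There is a model $P_1\in\cM$, with $dP_1/dP_0\propto e^\Phi$, whose graph is that of $P_0$ together with $(u,v)$, and such that
\[
D(P_1\|P_0)\le C\alpha^2w^{-r},\qquad\E_{P_1}\norm{\nabla\Phi}_2^2\le C\alpha^2w^{1-r}.
\]
\end{lemma}

\begin{proof}
Polynomials of degree at most $r-3$ do not interpolate every function on $S$. So there is a nonzero vector $(\nu_a)_{a\in S}$ with $\sum_a\nu_aa_1^ja_2^l=0$ whenever $j+l\le r-3$. The function $\sum_a\nu_a(a_1a_2)^{-1}e^{\ii(a_1x_1+a_2x_2)}$ then has mixed derivative $O(\norm x_2^{r-2})$ at the origin. Take its real or imaginary part, whichever is nonzero, and normalize it to the form $\chi=\ip\vartheta\phi$ with $\norm\vartheta_2=1$.

The other $d-1\ge3$ nodes of the block are adjacent to both $u$ and $v$, and two of them, $u'$ and $v'$, are adjacent to each other. Put
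\[
\Phi(y)=\alpha\big[\chi(y_u,y_v)-\chi(y_u,y_{v'})-\chi(y_{u'},y_v)+\chi(y_{u'},y_{v'})\big]
=\alpha\int_{y_{u'}}^{y_u}\!\int_{y_{v'}}^{y_v}\partial_1\partial_2\chi(x_1,x_2)\,dx_2\,dx_1 .
\]
This creates the edge $(u,v)$ with strength $\alpha$, and moves three strengths by at most $\alpha$ from $\beta/2$. Hence $P_0,P_1\in\cM$ if $\alpha\le\beta/4$.

The integral shows that $\Phi$ vanishes to order $r$ at the origin. Moreover $\Phi$ is unchanged when the same $\omega\in\Gamma$ is added to every phase. Taylor's theorem gives $|\Phi|\le C\alpha\sigma^r$ and $\norm{\nabla\Phi}_2\le C\alpha\sigma^{r-1}$. Since $\sigma\le\pi$ and $\alpha\le cw$, we also have $2|\Phi|\le c_1w\sigma^2/2$. By Lemma~\ref{lem:sync} and Jensen's inequality, $\E_{P_0}e^\Phi\ge c$. Bounding relative entropy by the chi-square divergence and using Lemma~\ref{lem:sync} again,
\begin{align*}
D(P_1\|P_0)&\le C\,\E_{P_0}(e^\Phi-1)^2\le C\alpha^2\,\E_{P_0}\big[\sigma^{2r}e^{c_1w\sigma^2/2}\big]\le C\alpha^2w^{-r},\\
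\E_{P_1}\norm{\nabla\Phi}_2^2&\le C\alpha^2\,\E_{P_0}\big[\sigma^{2r-2}e^{c_1w\sigma^2/2}\big]\le C\alpha^2w^{1-r}.\qedhere
\end{align*}
\end{proof}

\subsection{Main Theoretical Results}

The estimators below are given $S,d,\beta,\rho$ and $\epsilon$. Running times count arithmetic operations and evaluations of elementary functions.

\begin{theorem}\label{thm:parameters}
Let the model belong to $\cM$ and let Condition~\ref{cond} hold. With probability at least $1-\epsilon-\Prob(\Sigma>L)$, the bound
\[
\max_{u<v}\|\hat\theta_{uv}-\theta^*_{uv}\|_2\le C\sqrt{\frac{w^r\ln(p/\epsilon)}{\rho n}}
\]
is achieved
\begin{enumerate}
\item[(a)] by an estimator that runs in time $(pn)^{O(d)}$, if $\rho n\ge Cd^2wL$;
\item[(b)] by an estimator that runs in time $O(p^3n^2)$, if $\rho n\ge Cd^2w^{r-1}L$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply \eqref{eq:onestep} to the sparse pilot of each pair. By \eqref{eq:count} and Lemma~\ref{lem:sparse}, Proposition~\ref{prop:onestep} applies with $\xi=\eta$.

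For (b), let $R_j=2^{-j}R_0$ for $0\le j\le J$, where $J$ is the last index with $R_J\ge\sqrt w$. In round $j$, compute the convex pilot of radius $R_j$ for every pair and apply \eqref{eq:onestep}. In round $0$ all centers are zero. To form the next center of a pair, collect the current estimates of all couplings that meet it, keep the $s$ entries of largest magnitude, and round them toward zero to $(\eta/s)\mathbb Z$. The output is that of round $J$.

We show by induction that in round $j$ every center lies in $\Theta_0$ and within $R_j$ of its true vector in $\ell_1$. This is clear for $j=0$. The hypothesis on $n$ reads $dw^{(r-1)/2}\eta\le c$, so $\eta\le\xi_{R_j}\le c$. By \eqref{eq:countFW}, Lemma~\ref{lem:convex} and Proposition~\ref{prop:onestep}, all estimates of round $j$ have error at most
\[
\varepsilon_j=Cw^{r/2}\xi_{R_j}=Cw^{(r-1)/2}\eta R_j .
\]
If a truly nonzero entry is discarded, then a truly zero entry is kept, so the true value of the discarded entry is at most $2\varepsilon_j$ in magnitude. The new center therefore has $\ell_1$ error at most $3s\varepsilon_j+\eta\le R_j/2$. In particular its norm is at most $2R_0$, which closes the induction. As $R_J<2\sqrt w$, the final error is at most $Cw^{r/2}\eta$.

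For one pair, the statements used fail together with $\{\Sigma\le L\}$ with probability at most $2e^{-5L}$ in (a). In (b) we have $\xi_{R_j}\ge2^{J-j}\eta$, so the probability is at most $e^{-5L}+\sum_{i\ge0}e^{-5\cdot4^iL}\le3e^{-5L}$. The sum over all pairs is at most $\epsilon$.

For the running times, note that $w\le\eta^{-2}\le n$. In (a) this gives $|\Theta_0|\le(pn)^{Cd}$. In (b) each pair takes $\sum_jk_{R_j}\le C\sqrt w/\eta\le Cn$ steps, each of cost $O(np)$.
\end{proof}

\begin{theorem}\label{thm:structure}
Let the model belong to $\cM$ and let Condition~\ref{cond} hold. Put $\hat E=\{(u,v):\|\hat\theta_{uv}\|_2\ge\alpha/2\}$. With estimator (a), we have $\hat E=E$ with probability at least $1-\epsilon-\Prob(\Sigma>L)$ whenever
\[
n\ge C\,\frac{w^r}{\rho\,\alpha^2}\ln\frac p\epsilon .
\]
The same holds with estimator (b) whenever $n\ge C\rho^{-1}(w^r\alpha^{-2}+d^2w^{r-1})\ln(p/\epsilon)$.
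\end{theorem}

\begin{proof}
Since $\alpha d\le w$ and $r\ge3$, we have $d^2w\le w^r/\alpha^2$. Thus Theorem~\ref{thm:parameters} applies in both cases, and its error bound is less than $\alpha/2$.
\end{proof}

The extra term for estimator (b) is at most $w^r/\alpha^2$ when $\alpha d\le\sqrt w$, and it never exceeds $w^{r+1}/\alpha^2$. The setting of \cite{perley} is the case $r=3$, $\rho=1$, $\Sigma=0$.

\begin{theorem}\label{thm:minimax}
For $\tau\in(0,\infty]$, let $n^*(\tau)$ be the least $n$ for which some estimator recovers $E$ with probability at least $1-\epsilon$, for every model in $\cM$ and every stationary recording of \eqref{eq:sde} with gaps in $[\tau,\infty]$. Then
\[
n^*(\tau)\le C\,\frac{w^{r-1}}{\alpha^2}\Big(w+\frac1\tau\Big)\ln\frac p\epsilon .
\]
If $d\ge4$ and $\alpha\le c\beta$, the reverse inequality holds with $c$ in place of $C$. More precisely, every estimator then needs $n\ge cw^rL/\alpha^2$ for independent samples, and $n\ge cw^{r-1}L/(\tau\alpha^2)$ when all gaps equal $\tau$.
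\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:structure} and Lemma~\ref{lem:kuramoto}, since $\Sigma=0$.

For the lower bound, Lemma~\ref{lem:alternative} supplies $N'=\lfloor p/(d+1)\rfloor\lfloor(d+1)/2\rfloor\ge\max\{2,p/5\}$ alternatives with distinct graphs. Suppose that an estimator has error probability at most $\epsilon$. Under the null model, it returns one of these graphs with probability at most $\epsilon/N'$. Under the corresponding alternative $P_1$, it returns that graph with probability at least $1-\epsilon$. By data processing, the laws $\Prob_1$ and $\Prob_0$ of the recording satisfy
\begin{equation}\label{eq:testing}
D(\Prob_1\|\Prob_0)\ge(1-\epsilon)\ln(N'/\epsilon)-\ln2\ge\tfrac14\ln(N'/\epsilon)\ge L/8 .
\end{equation}
For independent samples, the left side is at most $Cn\alpha^2w^{-r}$. For gaps equal to $\tau$, reveal the whole path over a time $n\tau$. Girsanov's theorem and stationarity give
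\[
D(\Prob_1\|\Prob_0)\le D(P_1\|P_0)+\frac{n\tau}4\,\E_{P_1}\norm{\nabla\Phi}_2^2\le C\alpha^2w^{-r}+Cn\tau\alpha^2w^{1-r}.
\]
The first term is at most $L/16$ because $\alpha\le cw$. Both lower bounds now follow from \eqref{eq:testing}, and $n^*(\tau)$ is at least the larger of them.
\end{proof}

\begin{theorem}\label{thm:cold}
Start \eqref{eq:sde} from an arbitrary state at time $0$. Observe it at times $t_1<\dots<t_n$, where $t_0\ge2/w$ and $t_k-t_{k-1}\ge\tau$ for $1\le k\le n$. The edge set is recovered with probability at least $1-2\epsilon$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n\ge Cw^{r-1}(w+1/\tau)\alpha^{-2}\ln(p/\epsilon)$ and $t_0\ge C(pw)^{3/2}(t_n-t_0)/\epsilon$;
\item[(b)] $n\ge Cw^{r-1}(w+1/\tau)\alpha^{-2}\big(pw+\ln(1/\epsilon)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:structure} with Lemmas~\ref{lem:kuramoto} and~\ref{lem:burnin}. In case (a), $\Prob(\Sigma>L)\le\Prob(\Sigma>2)\le\epsilon$. In case (b), use the error parameter $\epsilon e^{-Cpw}$ in place of $\epsilon$, so that $\Sigma\le L$ almost surely.
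\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the graph of a pairwise phase model can be recovered at the minimax rate from one recording that need not mix. For the model of \cite{perley}, the exponential factor and the constant $\gamma$ in \eqref{eq:previous} are replaced by the explicit rate \eqref{eq:rate} with $r=3$. The rate identifies $1/w$ as the relevant time scale. Snapshots taken that far apart already achieve the sample complexity of independent data. For faster sampling only the duration matters, and a duration of order $w^{r-1}\alpha^{-2}\ln(p/\epsilon)$ is necessary and sufficient.

The index $r$ measures the cost of a richer coupling function. Synchronized phases explore a window of width about $w^{-1/2}$, and a change of couplings around a short cycle can vanish to order $r$ on that window. Each added harmonic therefore multiplies the worst-case sample size by a factor of order $w^2$.

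Several limitations remain. When $\alpha d>\sqrt w$, the optimal estimator takes time $(pn)^{O(d)}$, and we do not know whether a fully polynomial algorithm can match it. The lower bound assumes $d\ge4$ and $\alpha\le c\beta$. For $\tau>1/w$ it is a worst case over sampling schedules, attained by independent samples, and we have not shown that it is sharp for each fixed finite spacing. We also do not know whether the burn-in of Theorem~\ref{thm:cold}(a) must grow with $p$. The estimators need upper bounds on $\beta$ and $d$ and a lower bound on $\rho$. Their constants have not been optimized, and we have not tested them numerically. Finally, oscillators with unequal natural frequencies do not in general have an equilibrium of the form \eqref{eq:model}, and they are a natural next case to study.

\end{document}
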